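# The exact cost of stable and of breakdown-free rational methods free of derivatives for solving systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard divided difference on $\mathbb R^k$ uses $k+1$ function values and breaks down when its arguments share a coordinate. We determine the cost of removing this defect by arithmetic operations alone, for $k\ge2$. We allow all adaptive rational rules that start from two points and reduce the error superlinearly in one step, and we count all function values used. If the evaluation points must stay within a constant multiple of the current error and the step must tolerate small errors in the values, the least number is $2^{\lceil\log_2k\rceil}+1$. If instead the rule must be independent of origin and unit and must never break down near the solution, the least number is $k+1$ for $k=2,4,8$. For all other $k$ it is two plus the immersion dimension of $\mathbb{RP}^{k-1}$, which is $2k-O(\log k)$. Secant methods attain both minima. For complex rational rules on $\mathbb C^k$, neither requirement can be met with any number of values.

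**AMS subject classifications:** 65H10, 65Y20, 57R42, 11E25

**Key words:** secant method, Kurchatov method, divided differences, local convergence, breakdown, stability, immersions of projective spaces

## 1. Introduction

Consider the problem of approximating a solution $x^*$ of
$$F(x)=0,$$
where $F:D\subseteq\mathbb R^k\to\mathbb R^k$, $k\ge2$, the matrix $F'(x^*)$ is invertible, and only values of $F$ are available. Argyros and George [2] analyzed the two-step secant method (TSSM)
$$x_{n+1}=x_n-[x_n,y_n;F]^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-[x_{n+1},y_n;F]^{-1}F(x_{n+1})\tag{1}$$
and the two-step Kurchatov-type method (TSKM), which in the form used in their proofs reads
$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}F(x_{n+1}),\qquad A_n=[2y_n-x_n,x_n;F].\tag{2}$$
Here $[x,y;F]$ is a matrix with $[x,y;F](y-x)=F(y)-F(x)$.

Their convergence theorems require this matrix for all pairs near $x^*$. The standard formula [18] moves from $x$ to $y$ one coordinate at a time, uses $k+1$ values of $F$, and divides by the coordinates of $y-x$. It is pointed out in [2, Section 4] that (1) and (2) cannot be used when one of these coordinates vanishes. The remedy proposed there is to return to an earlier matrix, which can destroy superlinear convergence (Example 2 below).

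We ask whether a better formula exists, and how many function values it needs. To include all competing formulas, we do not assume that a matrix is formed at all. A *rational step with $q$ values* is a list of rational maps $Z_2,\dots,Z_{q+1}$ which generate
$$z_1=x,\qquad z_i=Z_i(x,y,w_1,\dots,w_{i-1})\quad(2\le i\le q+1),\qquad x^+=z_{q+1},\tag{3}$$
where $w_i$ is the computed value of $F$ at the node $z_i$. Stored values, such as $F(y)$, are counted if they are used. A rational map is *defined* at a point if the denominators of its components, in lowest terms, do not vanish there. We say that $z_i$ is defined if $Z_2,\dots,Z_i$ are defined at their arguments.

Secant, Kurchatov and Steffensen steps have the form (3). So do their multi-step variants and those with symmetrized divided differences [10].

Set $N(k)=2^{\lceil\log_2k\rceil}$. Let $d(k)=k-1$ for $k=2,4,8$. For all other $k$, let $d(k)$ be the least $d$ such that $\mathbb{RP}^{k-1}$ immerses in $\mathbb R^d$. We prove the following for rational steps that reduce the error superlinearly.

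* The least $q$ for a step that is local and stable, in the sense of hypotheses (S) in Section 3, is $N(k)+1$ (Theorem 2).
* The least $q$ for a step that is independent of origin and unit and does not break down, in the sense of hypotheses (B) in Section 4, is $d(k)+2$ (Theorem 3).
* Over $\mathbb C^k$, no rational step satisfies (S) or (B) (Theorem 4).

Thus the customary cost $k+1$ is compatible with (S) exactly when $k$ is a power of two, and with (B) exactly when $k=2,4,8$. The lower bounds use only affine systems close to the identity. The optimal formulas work for all systems with a Lipschitz continuous derivative, and the second one makes (1) and (2) well defined near $x^*$ without any fallback (Theorem 1).

The restriction to arithmetic operations is essential, since one square root lowers the cost (Remark 2). It is the restriction under which Smale [20] posed, and McMullen [16] answered negatively, the question of generally convergent root finders. The obstructions found here are local ones. They concern the cost of one superlinear step, not the asymptotic efficiency of methods with long memory.

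Stability and the position of the nodes in secant methods were studied in [9, 14, 21]. The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [6, 5] bound the order by the number of evaluations, independently of $k$. To our knowledge, the only lower bound previously available for our problem is the elementary bound $q\ge k+1$.

The closest uses of topology that we know are due to Byrd and Schnabel [4] and to Farber, Tabachnikov and Yuzvinsky [8]. The former showed that null space bases cannot in general be chosen continuously. The latter identified the complexity of motion planning in projective spaces with the immersion dimension. The number $N(k)$ comes from the work of Hopf [13] and Pfister [19] on products of sums of squares, and we use both of their arguments. Our main contribution is the passage from an arbitrary adaptive step (3) to these classical problems.

Section 2 constructs the divided differences and proves local convergence. Sections 3 and 4 show that they are optimal. Section 5 contains examples.

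## 2. Local convergence I: the divided differences

Norms are Euclidean, $e_1,\dots,e_k$ is the standard basis, and $U(z,\rho)$ is the open ball with center $z$ and radius $\rho$.

A *frame of length $m$* consists of rational maps $v_1,\dots,v_m$ from $\mathbb R^k$ to $\mathbb R^k$, homogeneous of degree one, and a constant $\kappa\ge1$. At every $h\ne0$ where the maps are defined we require:

($f_1$) $v_1(h)=h$, and $\langle v_i(h),h\rangle=0$, $\|v_i(h)\|\le\|h\|$ for $i\ge2$.

($f_2$) $\sum_i\langle\xi,v_i(h)\rangle^2\ge\kappa^{-2}\|h\|^2\|\xi\|^2$ for each $\xi\in\mathbb R^k$.

For $h=y-x$, let $V$ have columns $v_i(h)$ and let $W$ have columns $F(x+v_i(h))-F(x)$. Define
$$[x,y;F]=WV^T(VV^T)^{-1}.\tag{4}$$
This formula uses $m+1$ values, including $F(x)$ and $F(y)$. By ($f_1$) we have $VV^Th=\|h\|^2h$, and hence $[x,y;F]h=WV^Th/\|h\|^2=F(y)-F(x)$. So (4) is a divided difference.

**Lemma 1.** *There is a frame of length $N(k)$ with $\kappa=1$. There is also a frame of length $d(k)+1$ which is defined at every $h\neq0$.*

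**Proof.** For the first frame we use Pfister's matrices [19]. Append zeros to $h$ to reach length $N=N(k)$. For each dyadic block $a$ of this vector we define a square matrix $S(a)$ with first column $a$ and $S(a)^TS(a)=\|a\|^2I$.

Put $S(a)=0$ if $a$ consists of appended zeros, and $S(a)=(a)$ if $a$ has length one. Otherwise split $a$ into halves $a',a''$. Then $a'$ is not identically zero, and we set
$$S(a)=\begin{pmatrix}P&-PQ^TP/\|a'\|^2\\ Q&P\end{pmatrix},\qquad P=S(a'),\quad Q=S(a'').$$
Block multiplication verifies both properties. The entries are rational and homogeneous of degree one.

Let $s_1=h,s_2,\dots,s_N$ be the columns of the final matrix, truncated to their first $k$ entries. Then $\sum s_is_i^T=\|h\|^2I$. Put $v_1=h$ and $v_i=(I-hh^T/\|h\|^2)s_i$ for $i\geq2$. Then ($f_1$) holds and $\sum v_iv_i^T=\|h\|^2I$.

For the second frame, note that the tangent bundle of $\mathbb{RP}^{k-1}$ is spanned by $d(k)$ continuous vector fields. For $k=2,4,8$, multiply by the imaginary complex, quaternion or octonion units. For other $k$, project the coordinate fields of $\mathbb R^{d(k)}$ onto the tangent spaces of an immersion.

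These fields lift to odd maps $S^{k-1}\to\mathbb R^k$ whose values at $u$ span $u^\perp$. Approximate them uniformly by polynomial maps, take odd parts, and apply $I-uu^T$. By compactness, sufficiently good approximations still span $u^\perp$ at every $u$. Scale them so that their norms on the sphere are at most one.

Finally, divide each homogeneous part of degree $2j+1$ by $\|h\|^{2j}$ and add $v_1=h$. The resulting maps are defined for all $h\ne0$ and satisfy ($f_1$). Compactness gives ($f_2$). □

Fix a frame and set $\gamma=\kappa\sqrt m$. The convergence analysis uses the hypotheses (H):

($h_1$) $D$ is open and convex, $F$ is differentiable, $F(x^*)=0$ and $F'(x^*)$ is invertible.

($h_2$) There is $L\ge0$ with $\|F'(x^*)^{-1}(F'(z)-F'(z'))\|\le L\|z-z'\|$ for all $z,z'\in D$. Set $b=(3+2\gamma)L$.

($h_3$) The number $\rho>0$ satisfies $4b\rho\le1$ and $U(x^*,7\rho)\subseteq D$.

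Throughout the paper we write
$$\varepsilon=\max\{\|x-x^*\|,\|y-x^*\|\},$$
and $\varepsilon_n$ denotes the same quantity for $x_n,y_n$.

**Theorem 1.** *Suppose that the hypotheses (H) hold, and use the divided difference (4).*

*(a) Let $x,y\in U(x^*,\rho)$, let $\|x-y\|\ge\varepsilon/3>0$, and let the frame be defined at $y-x$. Suppose that each value $F(z)$ is replaced by a vector $w$ with $\|F'(x^*)^{-1}(w-F(z))\|\le\delta\le\varepsilon/(24\gamma)$. Then the secant step $x^+=x-[x,y;F]^{-1}F(x)$ is well defined and*
$$\|x^+-x^*\|\le3b\varepsilon^2+14\gamma\delta.\tag{5}$$

*(b) Let the frame be defined at every $h\ne0$, let the values be exact, and let $x_0\ne y_0$ belong to $U(x^*,\rho)$. Then TSSM and TSKM, stopped if they reach $x^*$, are well defined, remain in $U(x^*,\rho)$ and converge to $x^*$. For TSSM,*
$$\|x_{n+1}-x^*\|\le2b\|x_n-x^*\|\|y_n-x^*\|,\qquad\|y_{n+1}-x^*\|\le2b\|x_{n+1}-x^*\|\|y_n-x^*\|,\tag{6}$$
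*and for TSKM,*
$$\|x_{n+1}-x^*\|\le2b\varepsilon_n\|x_n-x^*\|,\qquad\|y_{n+1}-x^*\|\le2b\varepsilon_n\|x_{n+1}-x^*\|.\tag{7}$$

**Proof.** Multiplying all values by $F'(x^*)^{-1}$ does not change the iterates, so assume $F'(x^*)=I$. Each column of $W-F'(x)V$ has norm at most $L\|h\|^2/2+2\delta$. By ($f_2$), $\|V^T(VV^T)^{-1}\|\le\kappa/\|h\|$. Hence the computed matrix satisfies
$$\|[x,y;F]-F'(x)\|\le\gamma\Big(\frac{L\|h\|}2+\frac{2\delta}{\|h\|}\Big).\tag{8}$$
We also have
$$\|F(z)-(z-x^*)\|\le\tfrac L2\|z-x^*\|^2,\tag{9}$$
so $x^*$ is the only zero of $F$ in $U(x^*,\rho)$.

In case (a), (8) gives $\|A-I\|\le b\varepsilon+6\gamma\delta/\varepsilon\le1/2$ for the computed matrix $A$. From $x^+-x^*=A^{-1}(A(x-x^*)-w_1)$ and (9) we obtain
$$\|x^+-x^*\|\le2\big(b\varepsilon^2+6\gamma\delta+\tfrac L2\varepsilon^2+\delta\big),$$
which implies (5).

In case (b), let $x\ne y$ lie in $U(x^*,\rho)$, and let $A$ be $[x,y;F]$ or $[2y-x,x;F]$. All nodes lie within $7\varepsilon$ of $x^*$, and (8) gives $\|A-I\|\le b\varepsilon\le1/4$. Since $L\le b/5$, it follows that
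$$\|z-A^{-1}F(z)-x^*\|\le2b\varepsilon\|z-x^*\|\le\tfrac12\|z-x^*\|\qquad\text{if }\|z-x^*\|\le\varepsilon.\tag{10}$$
This proves (7). For $A=[x,y;F]$ we have $x-A^{-1}F(x)=y-A^{-1}F(y)$. Applying (10) to whichever of $x,y$ is nearer to $x^*$ proves (6).

The same identity shows that a new TSSM iterate differs from both of its predecessors unless one of them is $x^*$. In TSKM, $y_{n+1}\ne x_{n+1}$ unless $x_{n+1}=x^*$. So the next divided difference is always defined, and induction with (10) completes the proof. □

## 3. Local convergence II: stable steps

We now ask an arbitrary rational step for a weak form of (5), and only on affine systems near the identity.

The hypotheses (S) require constants $c\in(0,1)$, $C\ge1$ and a nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0^+$. Consider any $F(z)=J(z-x^*)$ with $\|J-I\|\le c$ and $\|x^*\|\le c$, and any $x,y,\delta$ with
$$0<\varepsilon\le c,\qquad\|x-y\|\ge\varepsilon/3,\qquad0\le\delta\le c\varepsilon.$$
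Whenever $z_i$ is defined and $\|w_j-F(z_j)\|\le\delta$ for all $j<i$, the following must hold:

($s_1$) $\|z_i-x^*\|\le C\varepsilon$.

($s_2$) If $i=q+1$, then also $\|x^+-x^*\|\le\varepsilon\,\omega(\varepsilon+\delta/\varepsilon)$.

Nothing is required at points where the step is undefined, and no invariance is assumed.

We shall use rational functions on products of Euclidean spaces and spheres $S^{k-1}$. A property holds *generically* if it holds outside the zero set of a polynomial that does not vanish identically there. Such a zero set is nowhere dense.

If $f(t,p)$ is a nonzero rational function, then expanding its numerator and denominator in powers of $t$ gives
$$f(t,p)=t^a\big(f_0(p)+O(t)\big)\qquad(t\to0)\tag{11}$$
for generic $p$. The integer $a$ does not depend on $p$, and $f_0$ is a nonzero rational function.

The next lemma is Hopf's argument [13], adapted to rational functions that need not be continuous.

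**Lemma 2.** *Let $g_1,\dots,g_m$ be rational functions of $(u,\xi)\in S^{k-1}\times S^{k-1}$, odd in $u$ and odd in $\xi$. Suppose that $c_1\le\max_i|g_i|\le c_2$ generically, where $c_1,c_2>0$. Then $m\ge N(k)$.*

**Proof.** The entries of the matrices $G_i=g_i\,u\xi^T$ are even in both variables. They are therefore rational functions on $M=\mathbb{RP}^{k-1}\times\mathbb{RP}^{k-1}$.

By Hironaka's elimination of indeterminacy [11], there are a smooth irreducible projective variety $X$ and a birational morphism $\pi:X\to\mathbb P^{k-1}\times\mathbb P^{k-1}$, both defined over $\mathbb R$, such that every entry of every $G_i\circ\pi$ is a morphism to $\mathbb P^1$. The real points form a closed manifold $X(\mathbb R)$, in which the real points of any proper subvariety are nowhere dense. The upper bound on the $g_i$ therefore excludes the value $\infty$. So the $G_i\circ\pi$ are continuous matrix functions on $X(\mathbb R)$.

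Let $\mathcal L$ be the line bundle over $M$ with fibers $\mathbb R\,u\xi^T$. By continuity, the $G_i\circ\pi$ are sections of $\pi^*\mathcal L$, and by the lower bound they have no common zero. Hence the top Stiefel–Whitney class of $(\pi^*\mathcal L)^{\oplus m}$ vanishes. Recall [17] that
$$H^*(M;\mathbb Z_2)=\mathbb Z_2[\alpha,\beta]/(\alpha^k,\beta^k),$$
and that the first Stiefel–Whitney class of $\mathcal L$ is $\alpha+\beta$. Thus $\pi^*(\alpha+\beta)^m=0$.

The map $X(\mathbb R)\to M$ is a diffeomorphism over a dense open set, so it has degree one modulo two. By Poincaré duality $\pi^*$ is injective, and $(\alpha+\beta)^m=0$.

On the other hand, $N=N(k)$ is a power of two, so $(\alpha+\beta)^{N-1}=\sum_j\alpha^j\beta^{N-1-j}$. The term $\alpha^{N/2}\beta^{N/2-1}$ is nonzero because $N/2<k$. Therefore $m\ge N$. □

**Theorem 2.** *For $k\ge2$, the least number of values in a rational step on $\mathbb R^k$ satisfying the hypotheses (S) is*
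$$N(k)+1=2^{\lceil\log_2k\rceil}+1.$$

**Proof.** Take the secant step with the first frame of Lemma 1. Its nodes lie within $3\varepsilon$ of $x^*$. Theorem 1(a), with $L=0$ and $\|J^{-1}\|\le2$, gives (S) with $c=1/(50\gamma)$, $C=3$ and $\omega(r)=28\gamma r$.

Conversely, suppose that (3) satisfies (S). We shall move a system toward a singular one, so that its solution escapes to infinity. Rationality forces the step to follow this solution, and stability then forces its data to differ noticeably from those of the identity map.

*Step 1: a family of data.* Let $t,s\in\mathbb R$, $u,\xi\in S^{k-1}$ and $\eta=(\eta_0,\dots,\eta_q)\in(\mathbb R^k)^{q+1}$. Run (3) with
$$x=tu,\qquad y=2tu+t^2\eta_0,\qquad w_i=F_s(z_i)+t^2\eta_i,\qquad F_s(z)=z-s\langle\xi,z-x\rangle\xi.\tag{12}$$
Every point $(x,y,w_1,\dots,w_q)$ with $x\ne0$ at which all $Z_i$ are defined arises in this way, for suitable $t,u,\eta$. Hence the step is defined for generic parameters, and each $z_i$ is a rational function of them.

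For $s\ne1$, the map $F_s$ has derivative $I-s\xi\xi^T$ and zero
$$x_s^*=-\frac{ts}{1-s}\langle\xi,u\rangle\xi.$$

*Step 2: the limit $t\to0$.* Fix generic $(u,\xi,s,\eta)$ with $|s|<\min\{c,1/4\}$, and let $t\to0^+$. We have $\|x_s^*\|\le t/3$ and $\|x-y\|=t+O(t^2)$. So (S) applies to $F_s$ with $\delta=O(t^2)$, and it gives $z_i=O(t)$ and $x^+=x_s^*+o(t)$.

The exponent in (11) does not depend on the parameters. Therefore the two-sided limits
$$\zeta_i(u,\xi,s,\eta)=\lim_{t\to0}z_i/t$$
exist generically, with no restriction on the size of $s$, and they are rational. We have $\zeta_1=u$ and
$$\zeta_{q+1}=-\frac{s}{1-s}\langle\xi,u\rangle\xi.\tag{13}$$
Indeed, (13) holds generically for small $s$, so it is an identity of rational functions.

The data (12) are unchanged by $\xi\mapsto-\xi$ and by $(t,u)\mapsto(-t,-u)$. Thus $\zeta_i$ is even in $\xi$ and odd in $u$. Consequently,
$$f_i=\langle\xi,\zeta_i-u\rangle$$
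is odd in each of $u$ and $\xi$. Note that $f_1=0$.

*Step 3: comparison with the identity.* Fix generic $(u,\xi,s,\eta)$ with $0<s<1$. Regard the same $w_j$ as inexact values of the map $F(z)=z$, whose zero is $0$. Then $\varepsilon=2t+O(t^2)$ and
$$w_j-z_j=-tsf_j\xi+O(t^2).$$
If $|f_j|\le c$ for all $j<i$, then ($s_1$) applies with $\delta=3ct/2$ for small $t>0$. Hence, for $2\le i\le q+1$,
$$|f_j|\le c\ \text{ for all }j<i\quad\Longrightarrow\quad\|\zeta_i\|\le2C.\tag{14}$$

*Step 4: the limit $s\to1$.* Apply (11) with $1-s$ in place of $t$. Let $\ell$ be the least index for which some component of $\zeta_\ell$ has a negative exponent. By (13), such an index exists and $\ell\le q+1$. For $j<\ell$, the limit $\bar f_j=\lim_{s\to1}f_j$ is a rational function of $(u,\xi,\eta)$, odd in $u$ and in $\xi$.

Fix generic $(u,\xi,\eta)$. Since $\|\zeta_\ell\|\to\infty$ as $s\to1^-$, (14) shows that $|\bar f_j|\ge c$ for some $j$ with $2\le j<\ell$. For the least such $j$, (14) also gives $|\bar f_j|\le2C+1$. Therefore the functions $g_j=\bar f_j/(1+\bar f_j^2)$ generically satisfy
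$$\frac{c}{1+(2C+1)^2}\le\max_{2\le j<\ell}|g_j|\le\frac12.$$
For a fixed generic $\eta$, these $\ell-2$ functions of $(u,\xi)$ satisfy the hypotheses of Lemma 2. We conclude that $q\ge\ell-1\ge N(k)+1$. □

## 4. Local convergence III: steps without breakdown

The first frame of Lemma 1 is uniformly well conditioned, but it may be undefined on a set of measure zero. We now exclude exceptional pairs, as the convergence theorems of [2] do. All values are exact in the hypotheses (B):

($b_1$) For all $a\in\mathbb R^k$ and $\lambda>0$,
$$Z_i(a+\lambda x,a+\lambda y,\lambda w_1,\dots,\lambda w_{i-1})=a+\lambda Z_i(x,y,w_1,\dots,w_{i-1}).$$

($b_2$) There is $c\in(0,1)$ such that, for each $F(z)=Jz$ with $\|J-I\|\le c$, the step is defined for all distinct $x,y\in U(0,c)\setminus\{0\}$.

($b_3$) For each of these maps, $\|x^+\|=o(\varepsilon)$ as $\varepsilon\to0$.

Condition ($b_1$) says that the rule does not depend on the origin, or on a common unit for the unknowns and the residuals. The standard secant, Kurchatov and Steffensen steps satisfy it.

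We record two consequences of (B). First, the identity in ($b_1$) is rational in $\lambda$, so it holds for all $\lambda\ne0$. These changes of variables preserve the set where $Z_i$ is defined.

Second, let $F(z)=J(z-x^*)$ with $\|J-I\|\le c$. Contracting $x$ and $y$ toward $x^*$ by a factor $\lambda$ multiplies $x^+-x^*$ by $\lambda$. By ($b_2$) and ($b_3$),
$$\text{the step is defined and }x^+=x^*\text{ whenever }x,y,x^*\text{ are distinct.}\tag{15}$$

**Theorem 3.** *For $k\ge2$, the least number of values in a rational step on $\mathbb R^k$ satisfying the hypotheses (B) is $d(k)+2$. It is attained by a secant step which also satisfies (S).*

**Proof.** The secant step with the second frame of Lemma 1 uses $d(k)+2$ values and satisfies ($b_1$). For $F(z)=Jz$, formula (4) returns $J$ whenever $x\ne y$. This gives ($b_2$) and ($b_3$). Hypotheses (S) follow as in Theorem 2.

Conversely, assume (B). For $u\in S^{k-1}$, run the step on $F(z)=z$ from $x=u$, $y=2u$. The nodes $z_i(u)$ are continuous in $u$. They are odd, by ($b_1$) with $\lambda=-1$. We claim that
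$$z_2(u)-u,\ \dots,\ z_q(u)-u\quad\text{span }\mathbb R^k\text{ for every }u.\tag{16}$$
Exactness alone does not imply this, because the solution lies on the line through $x$ and $y$. We also use the differentiability of the step.

Suppose that a unit vector $\xi$ is orthogonal to all the vectors in (16). For small $s,\tau$, run the step from the same pair on
$$F_{s,\tau}(z)=z+s\langle\xi,z-u\rangle\xi+\tau\xi.$$
By (15),
$$x^+=\frac{s\langle\xi,u\rangle-\tau}{1+s}\,\xi.\tag{17}$$
For $\tau=0$, induction on $i$ shows that all nodes and values coincide with those for $F(z)=z$. The partial derivatives $C_{ij}=\partial Z_i/\partial w_j$ at these data are therefore independent of $s$.

Let a dot denote the derivative with respect to $\tau$ at $\tau=0$. The chain rule gives
$$\dot z_1=0,\qquad\dot w_i=(I+s\xi\xi^T)\dot z_i+\xi,\qquad\dot z_i=\sum_{j<i}C_{ij}\dot w_j.$$
Hence $\dot z_{q+1}$ is a polynomial in $s$. By (17) it equals $-\xi/(1+s)$ for all small $s$. This contradiction proves (16).

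Let $\mathcal H$ be the tautological line bundle over $\mathbb{RP}^{k-1}$ and let $T$ be the tangent bundle. Odd maps $S^{k-1}\to\mathbb R^k$ are sections of $\mathcal H^{\oplus k}$, and $\mathcal H^{\oplus k}\cong T\oplus\mathbb R$ [17]. By (16), this bundle is spanned by $q-1$ sections. So there is a bundle $K$ of rank $q-1-k\ge0$ with
$$T\oplus\mathbb R\oplus K\cong\mathbb R^{q-1}.$$
In particular $q\ge k+1$, which settles the cases $k=2,4,8$.

By Adams [1, Theorem 7.4], the class $\mathcal H-1$ in $\widetilde{KO}(\mathbb{RP}^{k-1})$ has order $2^\phi$. Here $\phi$ counts the integers $0<j<k$ congruent to $0,1,2$ or $4$ modulo $8$. For $k\ne2,4,8$ we have $2^\phi>k$. Thus $\mathcal H^{\oplus k}$ is nontrivial, and $K$ has positive rank.

The bundle $T\oplus K$ is then stably trivial of rank $q-2>k-1$. A stably trivial bundle whose rank exceeds the dimension of its base is trivial. Hirsch's theorem [12] states that a manifold of dimension less than $r$ immerses in $\mathbb R^r$ if its tangent bundle embeds in the trivial bundle of rank $r$. Hence $d(k)\le q-2$. □

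**Remark 1.** Davis [7] proved that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ is the number of ones in the binary expansion of $j$. For large $k$, take $j=\lfloor(k-1)/2\rfloor-\lceil\log_2k\rceil$. Together with Example 3, this gives
$$2k-O(\log k)\le d(k)+2\le2k-1.$$
So under (B), excluding breakdown asymptotically doubles the number of values.

The definition (3) and the hypotheses (S) and (B) make sense on $\mathbb C^k$, with complex rational maps and complex matrices $J$. For $k=1$ the secant step satisfies both sets of hypotheses. This has no analogue for systems.

**Theorem 4.** *For $k\ge2$, no complex rational step on $\mathbb C^k$ satisfies (S), and none satisfies (B), whatever the number $q$.*

**Proof.** Assume (S) or (B). We show by induction that there are linear maps $\Lambda_i$ such that $Z_i(tp)/t\to\Lambda_i(p)$ as $t\to0$, for generic $p$. Put $\Lambda_1(x,y)=x$, and suppose that the claim holds for all $j<i$. Let
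$$E=\{(u,2u,w_1,\dots,w_{i-1}):\ u\in\mathbb C^k,\ w_j=\Lambda_j(u,2u,w_1,\dots,w_{j-1})\text{ for }j<i\}.$$
This is a linear space of dimension $k$. Take any $p_0\in E\setminus\{0\}$.

Under (S), let $p$ be generic and close to $p_0$, and let $t>0$ be small. Then $tp$ satisfies the assumptions of ($s_1$) for $F(z)=z$. By (11), the limit $\Lambda_i$ exists. It is rational, homogeneous of degree one, and bounded near $p_0$ wherever it is defined. Under (B), the same conclusions hold with $\Lambda_i=Z_i$, because $Z_i$ is defined at $p_0$.

Write a nonzero component of $\Lambda_i$ as $P/Q$ with coprime homogeneous polynomials. If $Q$ is not constant, it vanishes at some $p_0\in E\setminus\{0\}$, since $\dim E\ge2$. An irreducible factor of $Q$ vanishing at $p_0$ does not divide $P$. It therefore has zeros arbitrarily close to $p_0$ at which $P\ne0$. This contradicts boundedness. So $\Lambda_i$ is linear, and the induction is complete.

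Fix a unit vector $u$ and a small $\tau\ne0$. Run the linear step $(\Lambda_i)$ from $(u,2u)$ on $F(z)=(1+s)z-\tau u$. Its data $p_*$ and its output are polynomials in $s$.

For small $s$, the output equals $\tau u/(1+s)$. Under (B) this is (15). Under (S), apply ($s_2$) to the map $(1+s)z-t\tau u$ and the data $tp$, with $p$ generic and close to $p_*$. Then let $t\to0^+$, and afterwards $p\to p_*$. Since $1/(1+s)$ is not a polynomial, we have a contradiction. □

**Remark 2.** If a square root is allowed, the nodes $x$ and $x+\|y-x\|e_i$, $1\le i\le k$, determine an affine map for all $x\ne y$. Hence Theorems 2 and 3 do not extend to all continuous rules.

A smaller obstruction, of the kind found in [4], remains if $F(y)$ is one of the values, as it is in a secant method. Let the $Z_i$ be continuous on all data with $x\ne y$ that arise from invertible real affine maps. Suppose that $z_2=y$ and that the step returns the zero of every such map. *Then the least $q$ is $k+1$ for $k=2,4,8$, and $k+2$ otherwise.*

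The upper bounds follow from Lemma 1 and from adding $y$ to the nodes above. For the lower bound, take $x=0$, $y=u\in S^{k-1}$ and $w_1=e_k$. Answer $e_k+e_j$ at the $j$-th node that leaves the span of the earlier nodes, for $j\le k-1$. Answer by affine interpolation at nodes inside that span.

While the span is a proper subspace, these data come from invertible affine maps whose zero can be any point outside it. So $q\ge k+1$. If $q=k+1$, then $z_2=u,z_3,\dots,z_{k+1}$ form a basis for every $u$. The answers $w_1,\dots,w_k$ do not depend on $u$, so this basis is continuous in $u$. Thus $S^{k-1}$ is parallelizable, which forces $k=2,4,8$ by [3, 15].

## 5. Numerical examples

The examples can be checked by hand. Superscripts denote coordinates. In the plane we use the frame $v_1=h$, $v_2=(-h^{(2)},h^{(1)})^T$. It has $\gamma=\sqrt2$ and needs three values, as the standard formula does.

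**Example 1.** Let $F(z)=z$, $x=t(1,1)^T$ and $y=t(2,1+\sigma)^T$, where $t>0$ and $0<\sigma\le1/20$. Perturb only $F(y)$, by $-t\sigma(1-\mu)e_2$ with $0<\mu<1$. The standard divided difference becomes $\operatorname{diag}(1,\mu)$, and
$$x^+=t(0,1-1/\mu)^T.$$
So an arbitrarily small relative error can send $x^+$ arbitrarily far away. With (4), estimate (5) gives $\|x^+\|\le20\sigma t$ for all errors of norm at most $\sigma t$.

**Example 2.** Let $F(z)=\big(z^{(1)},\,z^{(2)}+(z^{(2)})^2\big)^T$ and $x^*=0$. After one complete step of TSSM with the standard formula, $x_1^{(1)}=y_1^{(1)}=0$. The formula is then undefined, whatever the starting pair.

Every earlier matrix has the form $\operatorname{diag}(1,1+\theta)$. Reusing it maps the second coordinate $r$ to $(\theta r-r^2)/(1+\theta)$, so the reduction is only linear if $\theta\ne0$. With (4), the iteration continues as the scalar secant method for $r+r^2=0$, and (6) holds.

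**Example 3.** An explicit frame defined at every $h\neq0$ consists of $h$ and the $2k-3$ vectors
$$a_l(h)=\sum_{i<j,\ i+j=l}\big(h^{(i)}e_j-h^{(j)}e_i\big),\qquad l=3,\dots,2k-1.$$
They are orthogonal to $h$ and have norm at most $\|h\|$.

Let $\xi$ be linearly independent of $h$. After subtracting a multiple of $h$ from $\xi$, the first nonzero coordinates of $h$ and $\xi$ have different indices $i$ and $j$. Then $\langle\xi,a_{i+j}(h)\rangle=\pm h^{(i)}\xi^{(j)}\ne0$. So the $a_l(h)$ span $h^\perp$, and ($f_2$) follows by compactness.

The resulting divided difference uses $2k-1$ values. For $k=2^r+1$ this equals $N(k)+1$, so it is optimal under both (S) and (B).

Table 1 compares the costs. Its last row uses the known immersion dimensions, as tabulated in [8].

| $k$ | 2 | 3 | 4 | 5 | 8 | 9 | 12 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|
| standard formula | 3 | 4 | 5 | 6 | 9 | 10 | 13 | 17 | 18 |
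| minimum under (S) | 3 | 5 | 5 | 9 | 9 | 17 | 17 | 17 | 33 |
| minimum under (B) | 3 | 5 | 5 | 9 | 9 | 17 | 18 | 24 | 33 |

Table 1: Number of function values in one rational step on $\mathbb R^k$.
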